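# Well-posedness of second-order port-Hamiltonian boundary control systems with any number of inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order port-Hamiltonian systems on an interval in which only some of the boundary conditions need carry a control. The leading coefficient is invertible, and the energy density is measurable, bounded, uniformly positive and of bounded variation near the endpoints. Provided the uncontrolled equation generates a $C_0$-semigroup, we show that well-posedness is equivalent to two rank conditions on the boundary matrices. No passivity is required. For impedance passive systems, generation is automatic and a single rank condition decides well-posedness. We also obtain the optimal rate at which the transfer function approaches its feedthrough term, and we show that bounded variation cannot be replaced by Hölder continuity of any order below one. The criterion is applied to a cantilever beam and to a non-dissipative Schrödinger equation.

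## 1. Introduction

A flexible structure is usually fixed at some points and actuated at a few others. A robot arm, for instance, may be clamped at its base and driven by a single force at its tip. Models of this kind are boundary control and observation systems in which most boundary conditions are homogeneous. Their abstract theory goes back to Fattorini [11] and was developed into the theory of well-posed and regular linear systems by Salamon [18], Curtain and Weiss [5], and Weiss [21].

Such a system is well-posed if the final state and the $L^2$-norm of the output are bounded in terms of the initial state and the $L^2$-norm of the input. Much of the theory of feedback and stabilization takes this property as a hypothesis, see [12, 19, 20]. For beams it has traditionally been verified one model at a time, see e.g. [1, 17]. It is therefore useful to have a test that covers a whole class of equations.

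We consider the class

$$
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_2\frac{\partial^2}{\partial\zeta^2}+P_1\frac{\partial}{\partial\zeta}+P_0(\zeta)\Big)\mathcal H(\zeta)x(\zeta,t),\qquad \zeta\in(0,1),\ t>0,\\
u(t)&=W_{B,1}\tau(\mathcal Hx)(t),\qquad 0=W_{B,2}\tau(\mathcal Hx)(t),\\
y(t)&=W_C\tau(\mathcal Hx)(t),\qquad x(\cdot,0)=x_0,
\end{aligned}\tag{1.1}
$$

where $x(\zeta,t)\in\mathbb C^n$, $u(t)\in\mathbb C^m$, $y(t)\in\mathbb C^p$ and $\tau(h)=(h(1),h'(1),h(0),h'(0))^\top$. The matrix $P_2$ is skew-adjoint and invertible, $P_1$ is self-adjoint, $P_0$ is bounded, and $\mathcal H$ is bounded and uniformly positive. There are $2n$ independent boundary conditions, of which $m$ are controlled. The class contains Schrödinger equations, Euler–Bernoulli beams and finite networks of these.

Contraction semigroups associated with (1.1) were characterized in [2, 15], and stability under boundary feedback was studied in [2, 6]. For the analogous first-order class with smoothly diagonalizable coefficients, semigroup generation implies well-posedness [22]. Elghazi, Jacob and Zwart showed in [7] that this implication fails for (1.1), and they gave a matrix criterion when $P_1=0$ and $\mathcal H$ is constant. The closest earlier work is their subsequent paper [8]. For $\mathcal H\in C^1$ and full control and observation, $m=p=2n$, they prove that well-posedness is equivalent to the invertibility of one matrix [8, Theorem 3.5]. For $m<2n$ they give a sufficient condition [8, Corollary 3.6]. It requires every boundary condition to involve a derivative of $\mathcal Hx$, and so it excludes beams with a clamped, hinged or free end.

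Our main result, Theorem 3.7, is a characterization for all $m$ and $p$. For a matrix $W$ with $4n$ columns, let $\widehat W$ consist of the $2n$ columns that multiply $h'(1)$ and $h'(0)$. Suppose that $\mathcal H$ is measurable and of bounded variation near $0$ and $1$. Suppose also that (1.1) with $u=0$ generates a $C_0$-semigroup, which is part of the definition of a boundary control system. Then (1.1) is well-posed if and only if

$$
\operatorname{rank}\widehat W_{B,2}+m
=\operatorname{rank}\begin{bmatrix}\widehat W_{B,2}\\ \widehat W_{B,1}\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}\widehat W_{B,2}\\ \widehat W_{B,1}\\ \widehat W_C\end{bmatrix}.\tag{1.2}
$$

The first equality is equivalent to admissibility of the control, and the second to admissibility of the observation. When both hold, the transfer function differs from its feedthrough term by $O(1/\operatorname{Re}s+|s|^{-1/2})$. This sharpens the bound $O((\operatorname{Re}s)^{-1/2})$ of [8, Theorem 3.4].

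We do not characterize generation itself, which can depend on $\mathcal H$ (Section 5.2). However, Corollary 3.9 gives a third rank condition that guarantees it. This condition holds for all dissipative boundary conditions and under the invertibility conditions of [8], so both criteria of [8] are special cases of ours.

The proof in [8] uses a passive system in which all derivative traces are inputs. A condition such as $(\mathcal Hx)(0)=0$ cannot be obtained from that system by admissible feedback. We instead prove an estimate near each endpoint that involves no boundary conditions. We then show that generation forces exactly the algebraic condition needed to turn it into a trace estimate.

The paper has the following structure. Section 2 recalls the facts on boundary control systems that we need. Section 3 contains the main theorem and its corollaries. Section 4 examines the optimality of the transfer function bound and of the regularity assumption. Two examples are treated in Section 5, and Section 6 lists some open questions.

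**Notation.** We work with complex scalars; real systems are covered by complexification. Euclidean vector and matrix norms are written $|\cdot|$. The state space of (1.1) is $X=L^2((0,1);\mathbb C^n)$, with inner product $\langle x,z\rangle=\int_0^1z^*\mathcal Hx\,d\zeta$ and norm $\|\cdot\|$. For $x\in X$ we write $h=\mathcal Hx$. Square roots are principal. The symbol $\lesssim$ denotes an inequality up to a constant that depends only on the system.

## 2. Boundary control and observation systems

Let $X$ be a Hilbert space, let $U$ and $Y$ be finite-dimensional, and consider

$$
\dot x(t)=\mathcal Ax(t),\quad x(0)=x_0,\qquad u(t)=\mathcal Bx(t),\qquad y(t)=\mathcal Cx(t),\tag{2.1}
$$

where $\mathcal A,\mathcal B,\mathcal C$ are linear maps from $D(\mathcal A)\subset X$ to $X,U,Y$. The material in this section is standard, see [12, 19, 20].

**Definition 2.1.** System (2.1) is a *boundary control and observation system* if $A_0=\mathcal A|_{\ker\mathcal B}$ generates a $C_0$-semigroup, $\mathcal B$ is surjective, and $\mathcal C$ is bounded on $D(A_0)$ with the graph norm.

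In that case, every $u\in C^2([0,1];U)$ and $x_0\in D(\mathcal A)$ with $\mathcal Bx_0=u(0)$ determine a unique classical solution $x\in C^1([0,1];X)$. For $s$ in the resolvent set of $A_0$ and $u\in U$, the problem $sx=\mathcal Ax$, $\mathcal Bx=u$ has a unique solution $x=\Gamma(s)u$. The *transfer function* is $\mathcal G(s)=\mathcal C\Gamma(s)$.

If $A$ generates a semigroup $T$, an operator $C$ that is bounded on $D(A)$ is *admissible for $A$* if

$$
\int_0^1|CT(t)x_0|^2dt\lesssim\|x_0\|^2,\qquad x_0\in D(A).
$$

Let $\alpha>0$ exceed the growth bound of $T$. By Plancherel's theorem, admissibility is equivalent to

$$
\int_{\mathbb R}|C(\alpha+i\omega-A)^{-1}x_0|^2d\omega\lesssim\|x_0\|^2,\qquad x_0\in X.\tag{2.2}
$$

Inequality (2.2) always holds for $C=I$, with the norm of $X$ on the left.

**Definition 2.2.** A boundary control and observation system has *admissible observation* if $\mathcal C$ is admissible for $A_0$. It has *admissible control* if $\|x(1)\|\lesssim\|u\|_{L^2(0,1)}$ for all classical solutions with $x_0=0$. It is *well-posed* if all classical solutions satisfy

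$$
\|x(1)\|^2+\int_0^1|y(t)|^2dt\lesssim\|x_0\|^2+\int_0^1|u(t)|^2dt.
$$

A well-posed system is *regular* with *feedthrough term* $D$ if $\mathcal G(s)\to D$ as $s\to+\infty$ along the real axis.

**Theorem 2.3** ([5], [20, Chapters 4 and 10]). *Let (2.1) be a boundary control and observation system.*

(a) *It is well-posed if and only if control and observation are admissible and $\mathcal G$ is bounded on a right half-plane.*

(b) *On some right half-plane, admissible control implies $\|\Gamma(s)\|\lesssim(\operatorname{Re}s)^{-1/2}$, and admissible observation implies $\|\mathcal C(s-A_0)^{-1}\|\lesssim(\operatorname{Re}s)^{-1/2}$.*

**Theorem 2.4** ([21], [12, Theorem 13.1.12]). *Let (2.1) be well-posed and let $K:Y\to U$ be linear. If $(I+K\mathcal G(s))^{-1}$ exists and is bounded on a right half-plane, then $(\mathcal A,\mathcal B+K\mathcal C,\mathcal C)$ is a well-posed boundary control and observation system. In particular, $\mathcal A|_{\ker(\mathcal B+K\mathcal C)}$ generates a $C_0$-semigroup.*

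## 3. Analysis of well-posedness

The following hypotheses on (1.1) are in force throughout this section.

**Assumption 3.1.**

- $P_1=P_1^*$, the matrix $P_2=-P_2^*$ is invertible, and $P_0\in L^\infty((0,1);\mathbb C^{n\times n})$.
- $\mathcal H$ is measurable and self-adjoint, and $c_0I\le\mathcal H(\zeta)\le c_1I$ for some $c_0,c_1>0$.
- $\mathcal H$ has bounded variation on $(0,\delta_0)$ and on $(1-\delta_0,1)$ for some $\delta_0>0$.
- $1\le m\le2n$, and $W_{B,1}\in\mathbb C^{m\times4n}$ and $W_{B,2}\in\mathbb C^{(2n-m)\times4n}$ together have rank $2n$. The matrix $W_C\in\mathbb C^{p\times4n}$ is arbitrary.

On $D(\mathcal A_e)=\{x\in X:h\in H^2((0,1);\mathbb C^n)\}$ we define

$$
\mathcal A_ex=P_2h''+P_1h'+P_0h,\qquad \mathcal A_e^\dagger x=-P_2h''-P_1h'+P_0^*h,
$$

$$
\gamma x=\begin{bmatrix}h(1)\\h(0)\end{bmatrix},\qquad
\nu x=\begin{bmatrix}P_2h'(1)+\frac12P_1h(1)\\-P_2h'(0)-\frac12P_1h(0)\end{bmatrix}.
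$$

Up to normalization and signs, $\nu x$ and $\gamma x$ are the port variables used in [8]. Integration by parts gives

$$
\langle\mathcal A_ex,z\rangle-\langle x,\mathcal A_e^\dagger z\rangle=\langle\nu x,\gamma z\rangle+\langle\gamma x,\nu z\rangle,\qquad x,z\in D(\mathcal A_e).\tag{3.1}
$$

The map $\tau(h)\mapsto(\gamma x,\nu x)$ is invertible. Hence there are unique matrices $K_j,B_j,C_j$ such that

$$
\begin{aligned}
W_{B,2}\tau(h)&=K_1\nu x+K_2\gamma x,\\
\mathcal Bx:=W_{B,1}\tau(h)&=B_1\nu x+B_2\gamma x,\\
\mathcal Cx:=W_C\tau(h)&=C_1\nu x+C_2\gamma x.
\end{aligned}
$$

The matrices $K_1,B_1,C_1$ are $\widehat W_{B,2},\widehat W_{B,1},\widehat W_C$ multiplied on the right by $\operatorname{diag}(P_2^{-1},-P_2^{-1})$. If $m=2n$, then $K_1$ and $K_2$ have no rows. We put

$$
W_1=\begin{bmatrix}K_1\\B_1\end{bmatrix},\qquad W_2=\begin{bmatrix}K_2\\B_2\end{bmatrix}.
$$

Let $\mathcal A$ be the restriction of $\mathcal A_e$ to those $x$ with $W_{B,2}\tau(h)=0$, and let $A_0=\mathcal A|_{\ker\mathcal B}$. We also fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$.

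**Lemma 3.2.** (a) *For $x\in D(\mathcal A_e)$ and $|s|\ge1$,*

$$
\|h\|_{H^2}\lesssim\|x\|+\|\mathcal A_ex\|,\qquad \|h'\|_{L^2}\lesssim|s|^{1/2}\|x\|+\|(s-\mathcal A_e)x\|.
$$

(b) *For $a,b\in\mathbb C^{2n}$ and $\lambda\ge1$ there is $\ell=\ell_\lambda(a,b)\in D(\mathcal A_e)$ with $\gamma\ell=a$, $\nu\ell=b$ and*

$$
\lambda^2\|\ell\|+\|\mathcal A_e\ell\|\lesssim\lambda^{3/2}|a|+\lambda^{1/2}|b|.
$$

*Proof.* (a) We use the interpolation inequality $\|h'\|_{L^2}\le\varepsilon\|h''\|_{L^2}+c\varepsilon^{-1}\|h\|_{L^2}$ for $0<\varepsilon\le1$. Since $P_2$ is invertible, a small fixed $\varepsilon$ gives the first estimate. Thus $\|h''\|_{L^2}\lesssim|s|\|x\|+\|(s-\mathcal A_e)x\|$, and $\varepsilon=|s|^{-1/2}$ gives the second.

(b) The pair $(a,b)$ prescribes values $a_j$ and derivatives $d_j$ of $\mathcal H\ell$ at $j=0,1$, with $|d_j|\lesssim|a|+|b|$. Set

$$
(\mathcal H\ell)(\zeta)=\chi(\lambda\zeta)(a_0+\zeta d_0)+\chi(\lambda(1-\zeta))(a_1+(\zeta-1)d_1).
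$$

For $k=0,1,2$, the $k$th derivative of this function has $L^2$-norm $\lesssim\lambda^{k-1/2}(|a|+|b|/\lambda)$. ∎

By Lemma 3.2, system (1.1) is a boundary control and observation system exactly when $A_0$ generates a $C_0$-semigroup.

We describe the boundary conditions by subspaces, as is customary on metric graphs [9, 14]. Given subspaces $E,F\subset\mathbb C^{2n}$ with $\dim E+\dim F=2n$ and a matrix $L\in\mathbb C^{2n\times2n}$, let $A_{E,F,L}$ be the restriction of $\mathcal A_e$ to

$$
\{x\in D(\mathcal A_e):\ \gamma x\in E,\ \nu x-L\gamma x\in F\}.
$$

The operator $A_0$ has this form with

$$
E=\{a:W_2a\in\operatorname{ran}W_1\},\qquad F=\ker W_1.\tag{3.2}
$$

Indeed, the space $V=\{(a,b):W_1b+W_2a=0\}$ has dimension $2n$, and the projection $(a,b)\mapsto a$ on $V$ has range $E$ and kernel $\{0\}\times F$. It suffices to choose $L$ such that $(a,La)\in V$ for all $a\in E$.

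**Lemma 3.3.** *The adjoint of $A_{E,F,L}$ is the operator $A_{F^\perp,E^\perp,L^*}$ formed with the coefficients $(-P_2,-P_1,P_0^*,\mathcal H)$. In particular, $A_{E,E^\perp,0}$ generates a $C_0$-group.*

*Proof.* Let $z$ belong to the domain of the adjoint and put $g=\mathcal Hz$. Testing with $h\in C_c^\infty$ shows that $(P_2g'+P_1g)'\in L^2$ in the sense of distributions. Hence $g\in H^1$, and then $g\in H^2$. The same test shows that the adjoint acts as $\mathcal A_e^\dagger$. The right-hand side of (3.1) equals

$$
\langle\nu x-L\gamma x,\gamma z\rangle+\langle\gamma x,\nu z+L^*\gamma z\rangle.\tag{3.3}
$$

As $x$ runs through $D(A_{E,F,L})$, the pair $(\gamma x,\nu x-L\gamma x)$ runs through $E\times F$. So the adjoint domain is given by $\gamma z\in F^\perp$ and $-\nu z-L^*\gamma z\in E^\perp$. This is the first claim, because changing the signs of $P_2$ and $P_1$ changes the sign of $\nu$. It follows that $A_{E,E^\perp,0}$ is skew-adjoint when $P_0=0$, and $P_0\mathcal H$ is a bounded perturbation. ∎

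The bounded variation of $\mathcal H$ has not been used so far. It enters in the next two lemmas.

For a positive definite matrix $H$, the matrix $H^{-1/2}P_2^{-1}H^{-1/2}$ is skew-adjoint and invertible. Its square root $N(H)$ is therefore normal, with eigenvalues on the rays of argument $\pm\pi/4$. Consequently,

$$
\operatorname{Re}\langle s^{1/2}N(H)w,w\rangle\ge0,\qquad w\in\mathbb C^n,\ \operatorname{Re}s\ge0.\tag{3.4}
$$

Put $Q(H)=H^{1/2}N(H)H^{-1/2}$, so that $Q(H)^2=P_2^{-1}H^{-1}$. By the holomorphic functional calculus, $H^{\pm1/2}$, $N(H)$ and $Q(H)$ depend smoothly on $H$. Their derivatives are bounded on the compact set $c_0I\le H\le c_1I$. We define the invertible matrices

$$
Q_0=Q(\mathcal H(0+)),\qquad Q_1=Q(\mathcal H(1-)),\qquad Z=\operatorname{diag}(P_2Q_1,P_2Q_0).
$$

The following estimate uses the classical splitting into incoming and outgoing waves, cf. [13].

**Lemma 3.4.** *For every $\varepsilon>0$ there are $c_\varepsilon,s_\varepsilon\ge1$ such that*

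$$
|s^{-1/2}\nu x-Z\gamma x|\le\varepsilon|\gamma x|+c_\varepsilon\big(\|x\|+|s|^{-1/2}\|(s-\mathcal A_e)x\|\big)
$$

*for all $x\in D(\mathcal A_e)$ and all $s$ with $\operatorname{Re}s\ge0$ and $|s|\ge s_\varepsilon$.*

*Proof.* Write $\lambda=s^{1/2}$. For $\delta<\delta_0$, let $\theta$ be the variation of $\mathcal H$ on the open interval $(0,\delta)$. Then $\theta\to0$ as $\delta\to0$. In this proof, $c$ denotes constants that depend only on $c_0$, $c_1$ and $P_2$.

We claim that, if $\theta$ is small enough, every $v\in H^2((0,\delta);\mathbb C^n)$ vanishing near $\delta$ satisfies

$$
|v'(0)+\lambda Q_0v(0)|\le c\big(\theta|\lambda||v(0)|+\|k\|_{L^1}\big),\qquad k:=v''-sP_2^{-1}\mathcal H^{-1}v.\tag{3.5}
$$

Assume first that $\mathcal H$ is $C^1$ on $[0,\delta]$. Write $Q=Q(\mathcal H(\zeta))$ and $N=N(\mathcal H(\zeta))$, and set

$$
w_\pm=\mathcal H^{-1/2}(v'\pm\lambda Qv).
$$

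Since $v''=\lambda^2Q^2v+k$, differentiation gives

$$
w_\pm'=\pm\lambda Nw_\pm+e_\pm,\qquad
e_\pm=(\mathcal H^{-1/2})'\mathcal H^{1/2}w_\pm+\mathcal H^{-1/2}(k\pm\lambda Q'v).
$$

Let $M_\pm=\max|w_\pm|$ and $\Sigma=\|e_+\|_{L^1}+\|e_-\|_{L^1}$. From $2\lambda Qv=\mathcal H^{1/2}(w_+-w_-)$ we get $|e_\pm|\le c\big(|k|+|\mathcal H'|(|w_+|+|w_-|)\big)$, and so

$$
\Sigma\le c\big(\|k\|_{L^1}+\theta(M_++M_-)\big).\tag{3.6}
$$

By (3.4), $|w_+|'\ge-|e_+|$ and $|w_-|'\le|e_-|$ almost everywhere. We integrate the first inequality backward from $w_+(\delta)=0$ and the second forward from $0$. This yields

$$
M_+\le\|e_+\|_{L^1},\qquad M_-\le|w_-(0)|+\|e_-\|_{L^1}.
$$

Since $|w_-(0)|\le M_++c|\lambda||v(0)|$, it follows that $M_++M_-\le2\Sigma+c|\lambda||v(0)|$. For small $\theta$, (3.6) then gives $\Sigma\le c(\|k\|_{L^1}+\theta|\lambda||v(0)|)$. As $|w_+(0)|\le\Sigma$, this proves (3.5) in the smooth case.

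In general, extend $\mathcal H|_{(0,\delta)}$ by $\mathcal H(0+)$ to $(-\infty,0]$ and convolve with smooth probability densities supported in $(0,1/j)$. The resulting functions $\mathcal H_j$ lie between $c_0I$ and $c_1I$, have variation at most $\theta$ on $[0,\delta]$, satisfy $\mathcal H_j(0)=\mathcal H(0+)$, and converge to $\mathcal H$ almost everywhere. For fixed $v$ and $s$, the corresponding functions $k_j$ converge to $k$ in $L^1$. Thus (3.5) passes to the limit.

Now let $f=(s-\mathcal A_e)x$, $\chi_\delta=\chi(\cdot/\delta)$ and $v=\chi_\delta h$. Then

$$
k=-\chi_\delta P_2^{-1}(f+P_1h'+P_0h)+2\chi_\delta'h'+\chi_\delta''h.
$$

For $|s|\ge1$, Lemma 3.2(a) and (3.5) give

$$
|\lambda^{-1}h'(0)+Q_0h(0)|\le c\theta|h(0)|+C_\delta\big(\|x\|+|\lambda|^{-1}\|f\|\big),
$$

with $C_\delta$ independent of $x$ and $s$. The reflection $\zeta\mapsto1-\zeta$ gives the analogous bound for $\lambda^{-1}h'(1)-Q_1h(1)$. Finally,

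$$
\lambda^{-1}\nu x-Z\gamma x=
\begin{bmatrix}P_2(\lambda^{-1}h'(1)-Q_1h(1))\\-P_2(\lambda^{-1}h'(0)+Q_0h(0))\end{bmatrix}
+\frac1{2\lambda}\begin{bmatrix}P_1h(1)\\-P_1h(0)\end{bmatrix}.
$$

The lemma follows by choosing first $\delta$ small and then $s_\varepsilon$ large. ∎

Generation implies a condition of Lopatinskii type, akin to Birkhoff regularity [13, 16].

**Lemma 3.5.** *If $A=A_{E,F,L}$ generates a $C_0$-semigroup, then $ZE\cap F=\{0\}$.*

*Proof.* Suppose that $0\ne a=(a_1,a_0)^\top\in E$ and $Za\in F$. For $\lambda\ge1$ let $z_\lambda=\mathcal H^{-1}g_\lambda$, where

$$
g_\lambda(\zeta)=\chi(\zeta)e^{-\lambda\zeta Q_0}a_0+\chi(1-\zeta)e^{-\lambda(1-\zeta)Q_1}a_1.
$$

Then $\|z_\lambda\|\gtrsim\lambda^{-1/2}|a|$, $\gamma z_\lambda=a$ and $\nu z_\lambda=\lambda Za+d$, where $d=\frac12(P_1a_1,-P_1a_0)^\top$.

The eigenvalues of $Q_0$ have positive real part, and $P_2Q_0^2=\mathcal H(0+)^{-1}$. Hence on $(0,\frac12)$, for some $c>0$,

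$$
(\lambda^2-\mathcal A_e)z_\lambda=\lambda^2\big(\mathcal H^{-1}-\mathcal H(0+)^{-1}\big)g_\lambda+O(\lambda e^{-c\lambda\zeta}),\qquad g_\lambda=O(e^{-c\lambda\zeta}).
$$

We substitute $\zeta=t/\lambda$ and use dominated convergence. Together with the same argument on $(\frac12,1)$, this gives $\|(\lambda^2-\mathcal A_e)z_\lambda\|=o(\lambda^{3/2})$ as $\lambda\to\infty$.

Put $x_\lambda=z_\lambda+\ell_\lambda(0,La-d)$. Then $\gamma x_\lambda=a\in E$ and $\nu x_\lambda-L\gamma x_\lambda=\lambda Za\in F$, so $x_\lambda\in D(A)$. By Lemma 3.2(b), for large $\lambda$,

$$
\|x_\lambda\|\gtrsim\lambda^{-1/2}|a|,\qquad\|(\lambda^2-A)x_\lambda\|=o(\lambda^{3/2}).
$$

This contradicts the Hille–Yosida bound $\|(\lambda^2-A)^{-1}\|\lesssim\lambda^{-2}$. ∎

We can now estimate the boundary values of $\mathcal Hx$ for every generator in the class. We abbreviate

$$
\kappa(s)=\frac1{\operatorname{Re}s}+\frac1{|s|^{1/2}}.
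$$

**Theorem 3.6.** *Suppose that $A=A_{E,F,L}$ generates a $C_0$-semigroup. Then there is $\alpha>0$ such that, for $\operatorname{Re}s\ge\alpha$ and $x\in D(\mathcal A_e)$,*

$$
|\gamma x|\lesssim\|x\|+\operatorname{dist}(\gamma x,E)+|s|^{-1/2}\big(\|(s-\mathcal A_e)x\|+\operatorname{dist}(\nu x-L\gamma x,F)\big)\tag{3.7}
$$

*and*

$$
\|\gamma(s-A)^{-1}\|\lesssim\kappa(s).\tag{3.8}
$$

*Moreover, $\gamma$ is admissible for $A$.*

*Proof.* By Lemma 3.5, $a\mapsto\operatorname{dist}(a,E)+\operatorname{dist}(Za,F)$ is a norm on $\mathbb C^{2n}$. Therefore

$$
|\gamma x|\lesssim\operatorname{dist}(\gamma x,E)+|Z\gamma x-s^{-1/2}\nu x|+|s|^{-1/2}\big(|L\gamma x|+\operatorname{dist}(\nu x-L\gamma x,F)\big).
$$

Apply Lemma 3.4 with a small $\varepsilon$. For large $|s|$, the terms $\varepsilon|\gamma x|$ and $|s|^{-1/2}|L\gamma x|$ can be absorbed on the left, which proves (3.7). For $x\in D(A)$ both distances vanish. Since $\|(s-A)^{-1}\|\lesssim1/\operatorname{Re}s$ for large $\operatorname{Re}s$, we obtain (3.8).

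We prove admissibility first for $A_{\rm ref}=A_{\mathbb C^{2n},\{0\},0}$, whose boundary condition is $\nu x=0$. By Lemma 3.3 it generates a group $S$, so (3.8) applies to it. Enlarge $\alpha$ so that it serves for both $A$ and $A_{\rm ref}$ and exceeds both growth bounds. Take $\phi\in C_c^\infty(\mathbb R)$ with $\phi=1$ on $[0,1]$. For $x_0\in D(A_{\rm ref})$, the function $v(t)=\phi(t)S(t)x_0$ satisfies

$$
\dot v+\alpha v-A_{\rm ref}v=g,\qquad g(t)=(\dot\phi(t)+\alpha\phi(t))S(t)x_0.
$$

Taking Fourier transforms gives $\gamma\hat v(\omega)=\gamma(\alpha+i\omega-A_{\rm ref})^{-1}\hat g(\omega)$. By (3.8) and Plancherel's theorem,

$$
\|\gamma v\|_{L^2(\mathbb R)}\lesssim\|g\|_{L^2(\mathbb R;X)}\lesssim\|x_0\|.
$$

Thus $\gamma$ is admissible for $A_{\rm ref}$.

Now let $x_0\in X$ and $s=\alpha+i\omega$, and put

$$
x=(s-A)^{-1}x_0,\qquad\tilde x=(s-A_{\rm ref})^{-1}x_0,\qquad z=x-\tilde x.
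$$

Then $(s-\mathcal A_e)z=0$ and $\operatorname{dist}(\gamma z,E)\le|\gamma\tilde x|$. Since $\nu\tilde x=0$, we also have $\operatorname{dist}(\nu z-L\gamma z,F)\le|L\gamma\tilde x|$. Applying (3.7) to $z$ gives

$$
|\gamma x|\lesssim\|x\|+\|\tilde x\|+|\gamma\tilde x|.
$$

By (2.2), each term on the right has $L^2(d\omega)$-norm $\lesssim\|x_0\|$. Hence (2.2) holds for $\gamma$ and $A$. ∎

We come to the main result. Its two conditions together are (1.2).

**Theorem 3.7.** *Let Assumption 3.1 hold and suppose that $A_0$ generates a $C_0$-semigroup.*

(a) *The control in (1.1) is admissible if and only if*

$$
\operatorname{rank}\begin{bmatrix}K_1\\B_1\end{bmatrix}=\operatorname{rank}K_1+m.\tag{C}
$$

(b) *The observation in (1.1) is admissible if and only if*

$$
\operatorname{rank}\begin{bmatrix}K_1\\B_1\\C_1\end{bmatrix}=\operatorname{rank}\begin{bmatrix}K_1\\B_1\end{bmatrix}.\tag{O}
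$$

(c) *System (1.1) is well-posed if and only if* (C) *and* (O) *hold. It is then regular, and its feedthrough term is the unique matrix $D$ with $C_1b=DB_1b$ for all $b\in\ker K_1$. On some right half-plane,*

$$
|\mathcal G(s)-D|\lesssim\frac1{\operatorname{Re}s}+\frac1{|s|^{1/2}}.\tag{3.9}
$$

*Proof.* Write $A_0=A_{E,F,L}$ with $E,F$ as in (3.2), and let $T$ be its semigroup. Condition (C) says that $B_1$ maps $\ker K_1$ onto $\mathbb C^m$. Condition (O) says that $F\subset\ker C_1$. The operator $A_0^*$ generates $T^*$, so by Lemma 3.3 we may apply Theorem 3.6 to both $A_0$ and $A_0^*$.

(a) Suppose that the control is admissible. Fix $u\in\mathbb C^m$ and let $x=\Gamma(s)u$ for large real $s$. The Sobolev inequality, Lemma 3.2(a) and Theorem 2.3(b) give

$$
|\gamma x|^2\lesssim\|h\|_{L^2}\big(\|h\|_{L^2}+\|h'\|_{L^2}\big)\lesssim s^{1/2}\|x\|^2\lesssim s^{-1/2}|u|^2.
$$

Hence $W_1\nu x=(0,u)^\top-W_2\gamma x$ tends to $(0,u)^\top$ as $s\to\infty$. The range of $W_1$ is closed, so it contains $(0,u)^\top$. This is (C).

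Conversely, assume (C) and choose a matrix $R$ with $K_1R=0$ and $B_1R=I$. For $x\in D(\mathcal A)$, the pair $(\gamma x,\nu x-R\mathcal Bx)$ lies in $V$. In other words,

$$
\gamma x\in E,\qquad\nu x-L\gamma x-R\mathcal Bx\in F.\tag{3.10}
$$

By (3.1), (3.3) and Lemma 3.3,

$$
\langle\mathcal Ax,z\rangle-\langle x,A_0^*z\rangle=\langle R\mathcal Bx,\gamma z\rangle,\qquad x\in D(\mathcal A),\ z\in D(A_0^*).\tag{3.11}
$$

Let $x$ be a classical solution with $x_0=0$, and let $z(t)=T(1-t)^*z_1$ with $z_1\in D(A_0^*)$. By (3.11), $\frac d{dt}\langle x(t),z(t)\rangle=\langle Ru(t),\gamma z(t)\rangle$. Since $\gamma$ is admissible for $A_0^*$, integration gives

$$
|\langle x(1),z_1\rangle|\lesssim\|u\|_{L^2(0,1)}\|z_1\|.
$$

As $D(A_0^*)$ is dense, the control is admissible.

(b) Suppose that the observation is admissible, and let $b\in F$. Then $\ell=\ell_\lambda(0,b)$ belongs to $D(A_0)$ and $\mathcal C\ell=C_1b$. By Theorem 2.3(b) and Lemma 3.2(b),

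$$
|C_1b|\lesssim\lambda^{-1}\|(\lambda^2-A_0)\ell\|\lesssim\lambda^{-1/2}|b|
$$

for all large $\lambda$. Thus $C_1b=0$, which is (O).

Conversely, if (O) holds, then $\mathcal Cx=(C_1L+C_2)\gamma x$ on $D(A_0)$. This operator is admissible by Theorem 3.6.

(c) Necessity follows from (a) and (b). Assume (C) and (O), and set $D=C_1R$. For $b\in\ker K_1$ we have $b-RB_1b\in F$, so $C_1b=DB_1b$. By (C), this relation determines $D$. From (3.10) and (O),

$$
\mathcal Cx=D\mathcal Bx+(C_1L+C_2)\gamma x,\qquad x\in D(\mathcal A).\tag{3.12}
$$

Let $\operatorname{Re}s$ be large, $x=\Gamma(s)u$ and $z=(\bar s-A_0^*)^{-1}x$. By (3.11), and by (3.8) for $A_0^*$,

$$
\|x\|^2=\langle x,(\bar s-A_0^*)z\rangle=\langle Ru,\gamma z\rangle\lesssim\kappa(s)|u|\,\|x\|.
$$

Now (3.7) and (3.10) give

$$
|\gamma x|\lesssim\|x\|+|s|^{-1/2}|u|\lesssim\kappa(s)|u|.
$$

Together with (3.12), this proves (3.9). In particular, $\mathcal G$ is bounded on a right half-plane, so the system is well-posed by Theorem 2.3(a). Regularity follows from (3.9). ∎

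The generation hypothesis can often be checked by linear algebra as well. Following an idea of [8], we treat the term $L\gamma x$ as a feedback.

**Proposition 3.8.** *If $A_{E,F,L}$ generates a $C_0$-semigroup for one matrix $L$, then it does so for every $L$.*

*Proof.* If $F=\mathbb C^{2n}$, the operator does not depend on $L$. Otherwise, choose matrices $\Lambda$ and $\Pi$ of full row rank with $\ker\Lambda=E$ and $\ker\Pi=F$. Consider (1.1) with

$$
0=\Lambda\gamma x,\qquad u=\Pi(\nu x-L\gamma x),\qquad y=\gamma x.
$$

Assumption 3.1 holds, $A_0=A_{E,F,L}$, and $K_1=0$, $B_1=\Pi$, $C_1=0$. By Theorem 3.7, this system is well-posed and $\mathcal G(s)\to0$ uniformly as $\operatorname{Re}s\to\infty$. For any $L'$ we may therefore apply Theorem 2.4 with $K=\Pi(L-L')$. The closed-loop generator is $A_{E,F,L'}$. ∎

**Corollary 3.9.** *Let Assumption 3.1 hold. If*

$$
\operatorname{rank}\begin{bmatrix}W_1&W_2W_1^*\end{bmatrix}=\operatorname{rank}W_1,\tag{G}
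$$

*then $A_0$ generates a $C_0$-semigroup, and (1.1) is well-posed if and only if* (C) *and* (O) *hold. Condition* (G) *is equivalent to $F=E^\perp$. It holds whenever $W_1$ is invertible or $A_0$ is dissipative.*

*Proof.* By (3.2), condition (G) says that $F^\perp=\operatorname{ran}W_1^*$ is contained in $E$. The two spaces have the same dimension, so this means $F=E^\perp$. Generation follows from Lemma 3.3 and Proposition 3.8, and Theorem 3.7 applies.

If $W_1$ is invertible, (G) is clear. For the dissipative case, note that (3.1) gives

$$
\operatorname{Re}\langle\mathcal A_ex,x\rangle=\operatorname{Re}\langle\nu x,\gamma x\rangle+O(\|x\|^2).\tag{3.13}
$$

Let $A_0$ be dissipative, and let $a\in E$, $b\in F$, $t\in\mathbb C$. Inserting $x=\ell_\lambda(a,La+tb)$ and letting $\lambda\to\infty$ gives $\operatorname{Re}\langle La+tb,a\rangle\le0$. Since $t$ is arbitrary, $\langle b,a\rangle=0$. Thus $F\perp E$, and $F=E^\perp$ by dimension. ∎

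An invertible $W_1$ satisfies (G), (C) and (O). For $m=2n$, condition (C) is precisely the invertibility of $W_1=B_1$, and then $D=C_1B_1^{-1}$. This recovers [8, Theorem 3.5 and Corollary 3.6] under weaker assumptions on $\mathcal H$ and with no rank assumption on $W_C$.

**Corollary 3.10.** *Let Assumption 3.1 hold with $p=m$, and let (1.1) be impedance passive, that is, $\operatorname{Re}\langle\mathcal Ax,x\rangle\le\operatorname{Re}\langle\mathcal Bx,\mathcal Cx\rangle$ on $D(\mathcal A)$. Then $A_0$ generates a $C_0$-semigroup, and each of* (C) *and* (O) *is equivalent to well-posedness.*

*Proof.* The operator $A_0$ is dissipative, so it is a generator and $F=E^\perp$. It remains to show that (C) and (O) are equivalent.

On $\mathcal V=\{(a,b):K_1b+K_2a=0\}$ write $u=B_1b+B_2a$ and $y=C_1b+C_2a$. The map $(a,b)\mapsto u$ is onto $\mathbb C^m$. Inserting $\ell_\lambda(a,b)$ in the passivity inequality and using (3.13) shows that the Hermitian form

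$$
\operatorname{Re}\langle u,y\rangle-\operatorname{Re}\langle b,a\rangle
$$

is nonnegative on $\mathcal V$. It vanishes at $(0,b_0)$ for every $b_0\in F$. The Cauchy–Schwarz inequality for this form therefore gives

$$
\langle u,C_1b_0\rangle=\langle a,b_0\rangle,\qquad(a,b)\in\mathcal V,\ b_0\in F.
$$

Hence (O) holds if and only if $a\in F^\perp=E$ for all $(a,b)\in\mathcal V$.

By (3.10), this last property follows from (C). Conversely, suppose it holds. Given $u$, choose $(a,b)\in\mathcal V$ with input $u$. Then $(a,La)\in V$, so $b-La\in\ker K_1$ and $B_1(b-La)=u$. This is (C). ∎

## 4. Optimality of the estimate and of the regularity assumption

In this section $n=1$, $P_2=i$ and $P_1=P_0=0$. We first show that neither term in (3.9) can be replaced by one of smaller order.

**Proposition 4.1.** *Let $\mathcal H=1$, $h'(1)=0$, $u=-ih'(0)$ and $y=h(0)$. This system is well-posed with $D=0$. Its transfer function satisfies $s^{1/2}|\mathcal G(s)|\to1$ as $s\to+\infty$, and $|\mathcal G(r-i\pi^2k^2)|\ge2/r$ for all $r>0$ and all integers $k\ge1$.*

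*Proof.* Here $W_1$ is invertible and $C_1=0$, which gives the first claim. Solving $sh=ih''$ and writing $\sigma=(-is)^{1/2}$, we find

$$
\mathcal G(s)=\frac{\coth\sigma}{i\sigma}=\frac1s+\sum_{j\ge1}\frac2{s+i\pi^2j^2}.
$$

The first expression gives the limit. In the second, every term has positive real part for $\operatorname{Re}s>0$, and the $k$th term equals $2/r$ at $s=r-i\pi^2k^2$. ∎

Theorem 3.7 covers all Lipschitz densities. The next result shows that it fails in every Hölder class of exponent below one, even with full control. The construction adapts the resonant oscillating coefficients of Colombini, De Giorgi and Spagnolo [4] and of Castro and Zuazua [3]; see also [10].

**Theorem 4.2.** *Let $\varpi:(0,1]\to(0,\infty)$ be nondecreasing with $\varpi(t)/t\to\infty$ as $t\to0$. There is a positive $\mathcal H\in C([0,1])\cap C^\infty((0,1])$ with*

$$
|\mathcal H(\zeta)-\mathcal H(\xi)|\le\varpi(|\zeta-\xi|),\qquad\zeta\ne\xi,
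$$

*such that the system with $u=\nu x$ and $y=\gamma x$ is not well-posed, although $B_1=I$ and $A_0$ is skew-adjoint.*

*Proof.* We construct $\mathcal H=1/\varrho$ with $\varrho=1+\sum_{k\ge1}q_k$. Each $q_k$ is real, smooth and compactly supported in $I_k=(4^{-k},2\cdot4^{-k})$. Write $\varrho_k=1+q_1+\dots+q_k$. We choose $q_k$, numbers $1=\mu_0\le\mu_1\le\cdots$ and smooth functions $h_k$ inductively so that

$$
h_k''+\mu_k^2\varrho_kh_k=0,\quad h_k(0)=1,\quad h_k'(0)=h_k'(1)=0,\quad\|h_k\|_{L^2}^2\le2\cdot4^{-k}+k^{-2},\tag{4.1}
$$

$$
\|q_k\|_\infty\le4^{-k}\mu_{k-1}^{-2},\qquad|q_k(\zeta)-q_k(\xi)|\le2^{-k-2}\varpi(|\zeta-\xi|).\tag{4.2}
$$

Suppose that $\varrho_{k-1}$ has been constructed. It is smooth, lies in $[\frac23,\frac43]$, and equals $1$ on $[0,2\cdot4^{-k}]$. For arbitrarily large $\mu$ there is a real Neumann eigenfunction $\varphi$ with $\varphi''+\mu^2\varrho_{k-1}\varphi=0$ and $\varphi(0)=1$. It equals $\cos\mu\zeta$ on $[0,2\cdot4^{-k}]$. Since

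$$
(\varrho_{k-1}\varphi^2+\mu^{-2}\varphi'^2)'=\varrho_{k-1}'\varphi^2,
$$

Gronwall's inequality gives $|\varphi|\le M$ with $M$ independent of $\mu$.

Fix $0\le\eta\in C_c^\infty(I_k)$ with $M\exp(-\frac14\int\eta)\le1/k$, and put

$$
\Phi(\zeta)=\int_0^\zeta\eta(t)\cos^2\mu t\,dt,\qquad h=e^{-\Phi}\varphi,
$$

$$
q=\mu^{-2}\big(\eta'\cos^2\mu\zeta-\eta^2\cos^4\mu\zeta-2\mu\eta\sin2\mu\zeta\big).
$$

Differentiating twice gives $h''+\mu^2(\varrho_{k-1}+q)h=0$, and $h$ satisfies the boundary conditions in (4.1). By the Riemann–Lebesgue lemma, $\Phi(1)\ge\frac14\int\eta$ for large $\mu$. Then $|h|\le1$ on $[0,2\cdot4^{-k}]$ and $|h|\le1/k$ elsewhere, which gives the norm bound in (4.1).

Moreover, $|q|\le c/\mu$ and $|q'|\le c$ with $c$ independent of $\mu$. Since $\varpi$ is nondecreasing,

$$
\sup_{\zeta\ne\xi}\frac{|q(\zeta)-q(\xi)|}{\varpi(|\zeta-\xi|)}\le2c\sup_{0<t\le1/\mu}\frac t{\varpi(t)}\longrightarrow0\qquad(\mu\to\infty).
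$$

A sufficiently large $\mu=\mu_k$ thus completes the induction, with $q_k=q$ and $h_k=h$.

By (4.2), $\frac23\le\varrho\le\frac43$ and $\mathcal H=1/\varrho$ has the stated regularity. The operator $A_0$ is skew-adjoint by the proof of Lemma 3.3, which does not use bounded variation. Also, $\mu_k^2\|\varrho-\varrho_k\|_\infty\le1$. The elements $x_k=\varrho h_k$ belong to $D(A_0)$ and satisfy $|\gamma x_k|\ge1$. On the other hand, for every $\alpha>0$,

$$
(\alpha-i\mu_k^2-A_0)x_k=\big(\alpha\varrho-i\mu_k^2(\varrho-\varrho_k)\big)h_k\longrightarrow0\quad\text{in }X.
$$

By Theorem 2.3(b), the observation is not admissible. ∎

## 5. Examples

### 5.1. A non-uniform cantilever beam

Consider the equation $\varrho w_{tt}+(\beta w_{\zeta\zeta})_{\zeta\zeta}=0$. The mass density $\varrho$ and the stiffness $\beta$ are measurable, bounded above and away from zero, and of bounded variation near the ends. With $x=(\varrho w_t,w_{\zeta\zeta})^\top$, the equation has the form (1.1) with

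$$
P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P_1=P_0=0,\qquad\mathcal H=\operatorname{diag}(1/\varrho,\beta).
$$

The components of $h=(v,M)^\top$ are the velocity and the bending moment, and

$$
\gamma x=(v(1),M(1),v(0),M(0))^\top,\qquad\nu x=(-M'(1),v'(1),M'(0),-v'(0))^\top.
$$

We clamp the left end, so that $v(0)=v'(0)=0$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb C^4$.

*Force control.* Let $M(1)=0$ and $u=-M'(1)$. The row space of $K_1$ is spanned by $e_4^\top$, and $B_1=e_1^\top$. The $4\times4$ matrix $W_1$ has rank two, so [8, Corollary 3.6] does not apply. However, (C) holds. So does (G), because $E=\operatorname{span}\{e_1,e_4\}$ and $F=\operatorname{span}\{e_2,e_3\}$.

By Corollary 3.9, the system is well-posed exactly for those outputs that involve neither $v'(1)$ nor $M'(0)$. Thus the tip velocity and the root bending moment may be measured, whereas the tip angular velocity and the root shear force may not.

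*Moment control.* Let $M'(1)=0$ and $u=M(1)+kv'(1)$ with $k\in\mathbb R$. If $k=0$, then $B_1=0$ and no output makes the system well-posed. If $k\ne0$, then (C) holds and $F=\operatorname{span}\{e_3\}=E^\perp$. The system is then well-posed exactly for the outputs that do not involve $M'(0)$. This includes the anti-damped case $k<0$. For $y=v'(1)$ the feedthrough term is $1/k$.

### 5.2. A Schrödinger equation with non-dissipative boundary conditions

Let $n=1$, $P_2=i$, $P_1=P_0=0$ and

$$
h(1)=0,\qquad u=h'(1)+2h'(0),\qquad y=h(0).
$$

Conditions (C) and (O) hold. Condition (G) fails, since $E$ and $F$ are spanned by $(0,1)^\top$ and $(2,1)^\top$.

First let $\mathcal H=1$. Split $h=h_e+h_o$ into its even and odd parts about $\zeta=\frac12$. The homogeneous boundary conditions become $h_e(1)+h_o(1)=0$ and $h_e'(1)=3h_o'(1)$. In the equivalent inner product with squared norm $\|h_e\|_{L^2}^2+3\|h_o\|_{L^2}^2$, we have

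$$
\operatorname{Re}\langle A_0h,h\rangle=2\operatorname{Re}\Big[i\big(h_e'(1)\overline{h_e(1)}+3h_o'(1)\overline{h_o(1)}\big)\Big]=0.
$$

Hence $I\pm A_0$ are injective. They are also surjective, by the Fredholm alternative for a second-order equation with two boundary conditions. So $A_0$ is skew-adjoint in this inner product, and the system is well-posed by Theorem 3.7.

Now let $\mathcal H=1$ on $(0,\frac34)$ and $\mathcal H=\frac19$ on $(\frac34,1)$. The solution of $h''+\mu^2\mathcal H^{-1}h=0$ that equals $\sin(3\mu(\zeta-1))$ on $(\frac34,1)$ satisfies

$$
h'(1)+2h'(0)=\mu\big(1+8\cos^2(3\mu/4)\big).
$$

This vanishes when $3\mu/4=(k+\frac12)\pi+i\operatorname{arsinh}(8^{-1/2})$ with $k\in\mathbb N$. The corresponding eigenvalues $-i\mu^2$ of $A_0$ have real parts tending to $+\infty$, so $A_0$ is not a generator. Consequently, the generation hypothesis in Theorem 3.7 is not equivalent to any condition on the boundary matrices alone.

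## 6. Conclusion and perspectives

Under Assumption 3.1, system (1.1) is well-posed exactly when $A_0$ generates a $C_0$-semigroup and the rank conditions (1.2) hold, whatever the number of inputs and outputs. Under (G), and in particular for dissipative boundary conditions, the test is purely algebraic. The energy density needs regularity only near the endpoints, and Theorem 4.2 shows that Hölder continuity there is not enough.

We have not treated equations of order greater than two or a singular matrix $P_2$, which would include coupled strings and beams. Another natural question is which of the well-posed systems with $m<2n$ are exactly controllable.
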